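# Hedging with a loan dependent credit spread: an Osgood criterion for backward stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the rate on a loan steps up with the borrower's leverage, the backward equation for a replicating portfolio has a generator that jumps in the control variable. We determine all Borel functions $f:\mathbb R^n\to\mathbb R$ for which the scalar Brownian equation $dY=-f(Z)\,dt+Z\cdot dW$ has at most one bounded solution for every bounded terminal value. The condition is the divergence of an integral of Osgood type. No continuity, convexity or growth is assumed, and the condition fails for some bounded smooth $f$. When it holds, there is exactly one bounded solution in Filippov's sense. In a Black–Scholes market with a step spread, and for wealth bounded away from zero and infinity, replication costs are unique if and only if all steps above leverage one go in the same direction. For nondecreasing, eventually constant spreads we obtain unique and stable prices for all nonnegative claims dominated by a long-only buy-and-hold portfolio.

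## 1 Introduction

Krekel (2002) let the interest rate in Merton's market depend on the investor's leverage, and solved the portfolio problem for logarithmic and power utility. For option pricing he refers to Korn (1995), where the rate changes only at the point where borrowing starts. The cost of financing is then Lipschitz in the portfolio, and replication costs are unique; see also El Karoui, Peng and Quenez (1997) and Nie and Rutkowski (2014). A further step destroys this structure, because the new rate applies to the whole loan and the cost jumps. It is then unclear whether two portfolios with the same final wealth must have the same initial value.

This is a uniqueness question for a backward stochastic differential equation. Uniqueness is known when the generator is Lipschitz in $z$ (Pardoux and Peng 1990), has a linearly growing gradient (Kobylanski 2000), is convex with quadratic growth (Briand and Hu 2008), or is uniformly continuous (Jia 2008). It fails for convex superquadratic generators (Delbaen, Hu and Bao 2011). For generators that are discontinuous in $z$, Heyne, Kupper and Mainberger (2014) construct minimal supersolutions, and Hamadène and Mu (2020) solve certain Markovian systems. We know of no earlier condition that is both necessary and sufficient for uniqueness among general generators.

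We give such a condition for scalar equations whose generator depends on $z$ alone, with bounded terminal values. We attach to $f$ explicit functions $\kappa_c(s)$, $c>0$, which measure how much $f$ can gain when $z$ is stretched by the factor $1+s$. Uniqueness holds exactly when $\int ds/\kappa_c(s)$ diverges near $s=0$ for every $c$. Within this class of equations the criterion contains the four uniqueness theorems above, and it yields nonuniqueness for every generator that lacks quadratic growth. It also shows that the bounded smooth generator $\sin(|z|^2\ln^\beta(e+|z|^2))$, $\beta\ge0$, has uniqueness if and only if $\beta\le1$. For credit spreads, it shows that Krekel's increasing step functions give unique replication costs, whereas a schedule that steps both up and down above leverage one does not.

Comparing one solution with a nonlinear function of another goes back to Barles and Murat (1995) and Kobylanski (2000), and the linear case is the device of Briand and Hu (2008). Our counterexamples steer two processes onto the diagonal, in the spirit of the stochastic target problems of Soner and Touzi (2002). What is new is that the two arguments meet at the same integral.

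## 2 Model

Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with its augmented filtration. There are $n$ stocks with constant drift vector $b$ and constant invertible volatility matrix $\sigma$. A portfolio $\pi$ lists the fractions of wealth held in the stocks, and $\ell=\pi\cdot\mathbf 1$ is its leverage. Cash earns or costs the rate $r(\ell)$, so wealth satisfies
$$dX=X\big[(r(\ell)(1-\ell)+\pi\cdot b)\,dt+\sigma^\top\pi\cdot dW\big].\tag{1}$$
With $Y=\ln X$ and $Z=\sigma^\top\pi$, replicating the claim $e^\xi$ means solving
$$dY=-f(Z)\,dt+Z\cdot dW,\qquad Y(T)=\xi,\tag{2}$$
where
$$f(z)=(\ell(z)-1)\,r(\ell(z))-z\cdot\sigma^{-1}b+\tfrac12|z|^2,\qquad \ell(z)=z\cdot\sigma^{-1}\mathbf 1 .\tag{3}$$

We study (2) for an arbitrary Borel function $f:\mathbb R^n\to\mathbb R$, with lower and upper semicontinuous envelopes $f_*$ and $f^*$. A *triple* $(Y,Z,\gamma)$ consists of progressively measurable processes such that $Y$ is **bounded**, $\int_0^T(|Z|^2+|\gamma|)\,dt<\infty$ a.s., and $dY=-\gamma\,dt+Z\cdot dW$. The process $Y$ determines $Z$ and $\gamma$. We call a triple

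1. a *solution* if $\gamma=f(Z)$;
2. a *supersolution* if $\gamma\ge f_*(Z)$, and a *subsolution* if $\gamma\le f^*(Z)$;
3. a *relaxed solution* if it is both a supersolution and a subsolution.

These relations are meant $dt\otimes dP$-a.e. The third notion is Filippov's. It coincides with the first when $f$ is continuous.

We use two standard facts from Kobylanski (2000). If $f$ is continuous and $|f(z)|\le C(1+|z|^2)$, then (2) has a solution for every bounded $\xi$. For any triple with $|\gamma|\le C(1+|Z|^2)$, both $\|Y\|_\infty$ and $E\int_0^T|Z|^2dt$ are bounded in terms of $C$, $T$ and $\|Y(T)\|_\infty$. We also apply Itô's formula to functions with a Lipschitz derivative. By the Itô–Tanaka and occupation formulae, any Borel version of the second derivative may be used.

Section 3 treats general $f$. Section 4 returns to credit spreads, and Section 5 concludes.

## 3 Arbitrary generators

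For $|s|\le\frac12$, $c>0$ and $N\in\mathbb N$, let $\kappa_{c,N}(s)$ be the smallest $k\ge0$ such that
$$f(\tilde z)-(1+s)f(z)\le c+k|z|^2+N|\tilde z-(1+s)z|^2\qquad\text{for all }z,\tilde z\in\mathbb R^n,\tag{4}$$
and put $\kappa_{c,N}(s)=\infty$ if there is none. The set of pairs $(s,k)$ satisfying (4) is closed, so $\kappa_{c,N}$ is lower semicontinuous. It is nonincreasing in $c$ and $N$. Let $\kappa_c=\inf_N\kappa_{c,N}$. With $1/0=\infty$ and $1/\infty=0$, our condition is
$$\int_{-\varepsilon}^{\varepsilon}\frac{ds}{\kappa_c(s)}=\infty\qquad\text{for all }c>0\text{ and }0<\varepsilon\le\tfrac12 .\tag{O}$$

To see its meaning, think of the gap between two solutions as a concave function of one of them, with slope $s$. Then $2\kappa_c(s)$ is the largest curvature that can be sustained while the gap shrinks at rate $c$. The integral measures the width needed to turn a positive slope into a negative one. Bounded solutions can have such a gap exactly when this width is finite.

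**Proposition 1: Growth and change of slope**

*Suppose (4) holds for some $(s_1,c,k,N)$. Then $|f(z)|\le C(1+|z|^2)$ for some $C$. For any such $C$, any $|s|\le\frac12$ and $d=|s-s_1|$,*
$$\kappa_{c+Cd,\,2N}(s)\le k+Cd+2Nd^2 .$$

**Proof:** Taking $z=0$ in (4) bounds $f$ from above, and taking $\tilde z=0$ bounds it from below. Replacing $s_1$ by $s$ changes the left side of (4) by at most $Cd(1+|z|^2)$. On the right side use
$$|\tilde z-(1+s_1)z|^2\le2|\tilde z-(1+s)z|^2+2d^2|z|^2 .\qquad\square$$

### 3.1 Sufficiency

**Proposition 2: Comparison**

*Assume (O). For all $K,\varepsilon_0>0$ there is $\eta>0$ with the following property. If two triples satisfy $|Y|\le K$ and*
$$\gamma\ge\inf_{|z-Z|\le\eta}f(z),\qquad \tilde\gamma\le\sup_{|z-\tilde Z|\le\eta}f(z),$$
*then $\tilde Y-Y\le\|(\tilde Y(T)-Y(T))^+\|_\infty+\varepsilon_0$ on $[0,T]$.*

**Proof:** By (O) and Proposition 1, $|f(z)|\le C(1+|z|^2)$. Put $c=\varepsilon_0/(4T)$ and choose $\varepsilon\le\frac12$ with $4C\varepsilon\le c$ and $4K\varepsilon\le\varepsilon_0$. By (O), $\kappa_{c/2}$ is finite somewhere in $[-\varepsilon,\varepsilon]$. Proposition 1 then shows that $\kappa_{c,N}$ is bounded on this interval for all large $N$. By monotone convergence we can fix such an $N$ for which $k=\kappa_{c,N}+1/N$ satisfies
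$$\int_{-\varepsilon}^\varepsilon\frac{ds}{k(s)}\ge8K .$$

The map $s\mapsto-K+\int_s^\varepsilon du/(4k(u))$ is decreasing and bi-Lipschitz on $[-\varepsilon,\varepsilon]$, and its range contains $[-K,K]$. Let $\varphi'$ be its inverse, and let $\varphi(0)=0$. On $[-K,K]$ we have
$$|\varphi'|\le\varepsilon,\qquad|\varphi|\le K\varepsilon,\qquad\varphi''=-4k(\varphi')\ \text{ a.e.}$$

Put $\rho=1+\varphi'(Y)$, $\delta=\tilde Z-\rho Z$ and
$$R=\tilde Y-Y-\varphi(Y)-2c(T-t).$$
Writing $k$ for $k(\varphi'(Y))$, Itô's formula gives
$$dR=\big(-\tilde\gamma+\rho\gamma+2k|Z|^2+2c\big)\,dt+\delta\cdot dW .$$
By (4) and the assumptions on $\gamma$ and $\tilde\gamma$,
$$\tilde\gamma-\rho\gamma\le c+k(|Z|+\eta)^2+N(|\delta|+3\eta)^2\le 2c+2k|Z|^2+2N|\delta|^2,$$
provided $(2\sup k+18N)\eta^2\le c$. So the drift of $R$ is at least $-2N|\delta|^2$, and $e^{4NR}$ is a bounded submartingale. Hence
$$R(t)\le\|(\tilde Y(T)-Y(T))^+\|_\infty+K\varepsilon .$$
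The claim follows because $2K\varepsilon+2cT\le\varepsilon_0$. $\square$

### 3.2 Necessity

**Proposition 3: Two solutions**

*If (O) fails, there are two solutions of (2) with the same bounded terminal value and different initial values.*

**Proof:** Choose $c$ and $\varepsilon$ such that $1/\kappa_{2c}$ is integrable on $I=[-\varepsilon,\varepsilon]$. Then $1/\kappa_c$ is integrable too. Moreover $\kappa_{c,N}>0$ everywhere on $I$, for every $N$. Indeed, if $\kappa_{c,N}(s_1)=0$, Proposition 1 gives $\kappa_{2c}(s)\le C'|s-s_1|$ near $s_1$, contradicting integrability.

*The barriers.* The functions $h_N=\min(\kappa_{c,N}/2,1)$ are positive and lower semicontinuous on $I$. They decrease to $h=\min(\kappa_c/2,1)$, so $1/h_N\to1/h$ in $L^1(I)$. Each $h_N$ is an increasing limit of positive continuous functions. We can therefore choose continuous functions $k_N$ with
$$0<k_N\le h_N<\kappa_{c,N},\qquad 1/k_N\to1/h\ \text{ in }L^1(I).$$
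Define $\psi_N$ on $I$ by $\psi_N''=1/(2k_N)$ and $\psi_N(0)=\psi_N'(0)=0$, and put
$$\varphi_N(y)=\min_{s\in I}\big(sy+\psi_N(s)\big),\qquad y\in\mathbb R .$$
Define $\psi$ and $\varphi$ from $h$ in the same way. Then $\varphi_N'$ is Lipschitz with values in $I$, and
$$0\le-\varphi_N''\le2k_N(\varphi_N')\le2\quad\text{a.e.}$$
Since $\psi_N\to\psi$ uniformly on $I$, we have $\varphi_N\to\varphi$ uniformly on $\mathbb R$. Also $\varphi\le\varphi(0)=0$, and $\varphi(y)\to-\infty$ as $|y|\to\infty$.

*The controls at level $N$.* Since $k_N(s)<\kappa_{c,N}(s)$, for each $s\in I$ there is a pair $(z,\tilde z)$ with
$$f(\tilde z)-(1+s)f(z)>c+k_N(s)|z|^2+N|\tilde z-(1+s)z|^2 .\tag{5}$$
The same pair works for all nearby $s$. By compactness there are finitely many pairs and a number $\Delta>0$ such that, for each $s\in I$, one of these pairs works at all points of $I$ within distance $\Delta$ of $s$.

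Run the two equations
$$dY=-f(Z)\,dt+Z\cdot dW,\qquad d\tilde Y=-f(\tilde Z)\,dt+\tilde Z\cdot dW$$
forwards in time. Take for $(Z,\tilde Z)$ a pair that works around the current value of $\varphi_N'(Y)$. Keep it until $\varphi_N'(Y)$ has moved by $\Delta$, and then choose again. The switching times do not accumulate, because $Y$ has bounded coefficients and must move by at least $\Delta/2$ between switches.

Put $D=\tilde Y-Y$, $\delta=\tilde Z-(1+\varphi_N'(Y))Z$ and $R_N=D-\varphi_N(Y)+ct$. By Itô's formula and (5), $R_N$ has martingale part $\int\delta\cdot dW$ and drift at most $-N|\delta|^2$. So $e^{2NR_N}$ is a supermartingale. The probability that $R_N$ ever rises by $x$ above its starting value is therefore at most $e^{-2Nx}$.

*Changing levels.* Let $a=cT/5$, and choose $N_j\ge j2^j/a$ with $\|\varphi_{N_j}-\varphi\|_\infty\le a2^{-j}$ for $j\ge1$. Start from $Y(0)=0$ and $\tilde Y(0)=a$. In stage $j$ use the controls of level $N_j$. Pass to stage $j+1$ when $R_{N_j}$ has risen by $a2^{-j}$ since the start of stage $j$. Stop at the first time $\tau$ at which $D=0$.

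Stage $j+1$ is reached with probability at most $e^{-2j}$, so almost surely only finitely many stages occur. During stage $j$ the process $R=D-\varphi(Y)+ct$ rises by at most $3a2^{-j}$. Since $R(0)=a$, we have $R\le4a$ throughout, that is,
$$0\le D\le4a+\varphi(Y)-ct\qquad\text{up to time }\tau .$$
As $\varphi\le0$, this forces $\tau\le4T/5$. It also gives $D\le4a$ and $\varphi(Y)\ge-4a$, so $Y$ and $\tilde Y$ are bounded by a constant. After $\tau$ put $Z=\tilde Z=0$. Then $Y(T)=\tilde Y(T)$, while $\tilde Y(0)-Y(0)=a>0$. $\square$

**Remark 1.** The two solutions can be taken with $E\int_0^T(|Z|^2+|\tilde Z|^2)\,dt<\infty$. If $f$ has quadratic growth, this is automatic. Otherwise $\kappa_{c,N}\equiv\infty$ by Proposition 1. We may then take $k_N=1$ and require (5) with $2|z|^2$ in place of $|z|^2$. The bounded process $R$ has drift at most $-|Z|^2-|\delta|^2$ up to time $\tau$, which gives the bound.

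### 3.3 The criterion

**Theorem 1: Uniqueness**

*For a Borel function $f:\mathbb R^n\to\mathbb R$ the following are equivalent.*

1. *Condition (O) holds.*
2. *Every subsolution $\tilde Y$ and supersolution $Y$ with $\tilde Y(T)\le Y(T)$ satisfy $\tilde Y\le Y$.*
3. *For every bounded $\xi$, equation (2) has at most one bounded solution.*

*In this case there is exactly one relaxed solution $(Y,Z,\gamma)$ for every bounded $\xi$. Moreover, let $f_j$ be continuous functions with*
$$\inf_{|u-z|\le\eta_j}f(u)\le f_j(z)\le\sup_{|u-z|\le\eta_j}f(u),\qquad\eta_j\to0 .$$
*Then any solutions $(Y_j,Z_j)$ for the generators $f_j$ and terminal value $\xi$ satisfy $\|Y_j-Y\|_\infty\to0$ and $E\int_0^T|Z_j-Z|^2dt\to0$.*

**Proof:** Proposition 2 shows that 1 implies 2. Clearly 2 implies 3, and Proposition 3 shows that 3 implies 1. Statement 2 also gives uniqueness of relaxed solutions.

Assume (O). Functions $f_j$ as above exist, for instance mollifications of $f$. They have a common quadratic bound. So solutions $(Y_j,Z_j)$ exist, with $Y_j$ uniformly bounded and $Z_j$ bounded in $L^2(dt\otimes dP)$. By Proposition 2, $(Y_j)$ is Cauchy in the supremum norm. With $\gamma_j=f_j(Z_j)$, Itô's formula for $(Y_j-Y_m)^2$ gives
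$$E\int_0^T|Z_j-Z_m|^2dt\le2\|Y_j-Y_m\|_\infty\,E\int_0^T|\gamma_j-\gamma_m|\,dt\to0 .$$

Let $Y$ and $Z$ be the limits, and pass to a subsequence along which $Z_j\to Z$ a.e. The $\gamma_j$ are uniformly integrable. By the Dunford–Pettis and Mazur theorems, convex combinations of their tails converge in $L^1$ and a.e. to some $\gamma$. Then $(Y,Z,\gamma)$ is a triple with $Y(T)=\xi$. It is a relaxed solution, because
$$f_*(Z)\le\liminf\gamma_j\le\gamma\le\limsup\gamma_j\le f^*(Z).\qquad\square$$

**Theorem 2: Existence and uniqueness**

*Let $f$ be Borel. Equation (2) has exactly one bounded solution for every bounded $\xi$ if and only if $f$ is continuous and satisfies (O).*

**Proof:** By Theorem 1 it remains to show that existence fails when $f$ satisfies (O) and is discontinuous at some $z_0$. Choose $\gamma_0\in\{f_*(z_0),f^*(z_0)\}$ different from $f(z_0)$. Start from $Y(0)=0$ with $(Z,\gamma)=(z_0,\gamma_0)$, and switch to $(0,f(0))$ when $|Y|$ reaches $1$. This is a relaxed solution but not a solution. It is the only relaxed solution with its terminal value, so that terminal value admits no solution. $\square$

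In the examples we write $\rho=1+s$ and $\delta=\tilde z-\rho z$, and we use the splitting
$$f(\tilde z)-\rho f(z)=\big[f(\tilde z)-f(\rho z)\big]+\big[f(\rho z)-\rho f(z)\big].\tag{6}$$

**Example 1.** Suppose
$$|f(\tilde z)-f(z)|\le C(1+|z|+|\tilde z|)\,|\tilde z-z| .\tag{7}$$
For $s\ne0$ the first bracket in (6) is at most $c/2+|s||z|^2+N|\delta|^2$ when $N$ is large. The second is at most $C'|s|(1+|z|^2)$. Hence $\kappa_c(s)=O(|s|)$ and (O) holds. The same argument covers uniformly continuous $f$, since then $|f(\tilde z)-f(z)|\le c/8+C_c|\tilde z-z|$.

If $f$ is convex with quadratic growth and $s<0$, then
$$f(\tilde z)-\rho f(z)\le|s|f(\delta/|s|)\le C|s|+C|\delta|^2/|s| .$$
So $\kappa_c(s)=0$ for small $s<0$, and (O) holds again.

**Example 2.** Let $f(z)=\sin g(|z|^2)$ with $g(v)=v\ln^\beta(e+v)$ and $\beta\ge0$. We claim that uniqueness holds if and only if $\beta\le1$.

For $|z|\ge1/|s|$ the left side of (6) is at most $3\le3s^2|z|^2$. For $|z|\le1/|s|$ the first bracket is at most $c/2+N|\delta|^2$ when $N$ is large, since $f$ is bounded and continuous. In that range the second bracket is at most $C|s|\ln^\beta(1/|s|)(1+|z|^2)$ for small $s$. Thus, for every $c$,
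$$\kappa_c(s)=O\big(|s|\ln^\beta(1/|s|)\big)\qquad(s\to0).$$

Conversely, choose $z$ such that $g(|z|^2)$ is a point of $-\pi/2+2\pi\mathbb Z$ nearest to $\pi/(2|s|)$. Then $f(z)=-1$. Since $vg'(v)/g(v)\to1$ as $v\to\infty$, we have $|g(\rho^2|z|^2)-g(|z|^2)|\to\pi$ as $s\to0$. Hence $f(\rho z)\to1$. Taking $\tilde z=\rho z$ in (4) gives, for small $s$,
$$\kappa_1(s)\ge\frac1{2|z|^2}\ge C^{-1}|s|\ln^\beta(1/|s|).$$
So (O) holds exactly when $\beta\le1$.

## 4 Credit spreads

For Krekel's frequency polygons and logistic function, the cost $(\ell-1)r(\ell)$ is Lipschitz. The generator (3) then satisfies (7), and replication is classical. Jumps are the new case.

### 4.1 Step function

Let
$$r(\ell)=\bar r+\sum_{i=1}^m d_i\,1_{\{\ell>\alpha_i\}},\qquad1\le\alpha_1<\dots<\alpha_m,\quad d_i\ne0 .$$
Krekel takes all $d_i>0$. A negative $d_i$ describes a discount on large loans.

**Theorem 3: Replication with step functions**

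*Consider claims and wealth processes (1) that are bounded away from zero and infinity.*

1. *Every claim has at most one replicating portfolio if and only if the $d_i$ with $\alpha_i>1$ all have the same sign. Otherwise some claim is replicated at two different costs.*
2. *Every claim has exactly one replicating portfolio if and only if there is no step with $\alpha_i>1$.*

**Proof:** The generator (3) is $f(z)=f_1(z)+h(\ell(z))$, where $f_1$ satisfies (7) and
$$h(\ell)=\sum_i d_i(\alpha_i-1)1_{\{\ell>\alpha_i\}} .$$
Suppose the signs agree. Take $s<0$ if $h$ is nondecreasing, and $s>0$ otherwise, and put $\rho=1+s$. In the first case $h(\tilde\ell)>h(\ell)$ implies $\tilde\ell>\max(\ell,1)$. In the second it implies $\ell>\max(\tilde\ell,1)$. In both cases it implies $|\tilde\ell-\rho\ell|\ge|s|$. Therefore
$$h(\tilde\ell)-\rho h(\ell)\le|s|\,\|h\|_\infty+2\|h\|_\infty s^{-2}|\tilde\ell-\rho\ell|^2 .$$
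Since $\ell(z)$ is linear, Example 1 now gives $\kappa_c(s)=O(|s|)$ on one side of zero. So (O) holds.

Now let $d_i>0>d_j$ with $\alpha_i,\alpha_j>1$. Fix $z_i,z_j$ with $\ell(z_i)=\alpha_i$ and $\ell(z_j)=\alpha_j$. Take $z=z_i$ for $s>0$, and $z=z_j/\rho$ for $s<0$. Then $f(\rho z)-\rho f(z)$ tends to $d_i(\alpha_i-1)$ as $s\downarrow0$ and to $|d_j|(\alpha_j-1)$ as $s\uparrow0$, while $z$ stays bounded. For small $c$, the function $\kappa_c$ is thus bounded below by a positive constant for small $s\neq0$, and (O) fails.

Statement 1 follows from Theorem 1 and Proposition 3. Statement 2 follows from Theorem 2, because $f$ is continuous exactly when $h=0$. $\square$

**Remark 2.** Smoothing does not remove the ambiguity. Suppose a claim is replicated at costs $x<\tilde x$. By comparison, every Lipschitz financing cost below $(\ell-1)r(\ell)$ prices it at $x$ or less. Every Lipschitz cost above prices it at $\tilde x$ or more, however fine the approximation.

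### 4.2 Monotone spreads and unbounded claims

Calls and puts are not bounded away from zero, and calls are unbounded. For increasing spreads we can cover them, because the barrier in Proposition 2 can be replaced by mixing with an unlevered portfolio.

Let $r=\bar r+\lambda$. We call $\lambda$ a *monotone spread* if it is nondecreasing, left continuous, zero on $(-\infty,1]$, and equal to a constant $\lambda_\infty$ for large arguments. Let $\lambda^+$ be its right continuous version. For $\theta>0$ put
$$\lambda_\theta(\ell)=\lambda(1+\theta(\ell-1)).$$

Since wealth may now reach zero, we work with the amounts $H$ held in the stocks. An *account* is a process $X\ge0$ with
$$dX=\big(\bar rX+H\cdot(b-\bar r\mathbf 1)-q\big)\,dt+\sigma^\top H\cdot dW,\qquad\int_0^T(|H|^2+|q|)\,dt<\infty\ \text{ a.s.}$$
Its loan is $L=H\cdot\mathbf 1-X$, and $q$ is the charge it pays. The charge due is
$$Q_\lambda(X,L)=L^+\lambda(1+L/X),$$
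read as $L^+\lambda_\infty$ when $X=0$.

Fix a buy-and-hold portfolio with nonnegative holdings of cash and stocks, and let $M$ be its value. Fix a claim $G$ with $0\le G\le M(T)$. An account is a *superhedge* if $X(T)\ge G$ and $q\ge Q_\lambda(X,L)$. It is a *subhedge* if $X\le M$, $X(T)\le G$ and $q\le Q_{\lambda^+}(X,L)$. A *relaxed hedge* is both. Thus a relaxed hedge is self-financing, except that it may release money while its leverage is exactly at a jump of $\lambda$.

**Theorem 4: Prices with monotone spreads**

*Let $\lambda$ be a monotone spread and $0\le G\le M(T)$. There is exactly one relaxed hedge $X^\lambda$, and it is the smallest superhedge. If $\mu$ is another monotone spread with $\lambda_\theta\le\mu$ and $\mu_\theta\le\lambda$ for some $\theta\in(0,1)$, then*
$$|X^\lambda-X^\mu|\le(1-\theta)M .$$

**Proof:** *Mixing.* Let $\mu$ be a monotone spread, $\theta\in(0,1)$, and $X\le M$ a superhedge for $\mu_\theta$. The account $\hat X=\theta X+(1-\theta)M$ pays $\theta q$ and satisfies $\hat X\ge X$ and $\hat L\le\theta L$. The function $Q_\mu$ is nonincreasing in wealth and nondecreasing in the loan, so
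$$Q_\mu(\hat X,\hat L)\le Q_\mu(X,\theta L)=\theta Q_{\mu_\theta}(X,L)\le\theta q .$$
Hence $\hat X$ is a superhedge for $\mu$.

*The Lipschitz case.* Suppose $Q_\mu$ is Lipschitz, and extend it to negative wealth by $Q_\mu(x^+,L)$. By the Lipschitz theory (El Karoui, Peng and Quenez 1997), there is an account $X^\mu$ with $q=Q_\mu$, $X^\mu(T)=G$ and $0\le X^\mu\le M$.

It lies below every superhedge for $\mu$ and above every subhedge. Indeed, linearise the equation for the difference and multiply by its adjoint process $\Gamma$, a positive exponential with bounded coefficients. With the appropriate sign this gives a local supermartingale with nonnegative terminal value. It is bounded below by the integrable variable $-\sup\Gamma M$, so it is nonnegative.

*Uniqueness.* For $\theta\in(0,1)$ put
$$\mu^\theta=\frac1{1-\theta}\int_\theta^1\lambda_u\,du .$$
These are monotone spreads, they increase with $\theta$, and $\lambda_\theta\le\mu^\theta\le\lambda$. For $\ell>1$,
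$$(\ell-1)\mu^\theta(\ell)=\frac1{1-\theta}\int_{\theta(\ell-1)}^{\ell-1}\lambda(1+v)\,dv .$$
This function is Lipschitz and equals $\lambda_\infty(\ell-1)$ for large $\ell$. So $Q_{\mu^\theta}$ is Lipschitz. Write $X^\theta$ for the corresponding account.

The spread $\nu=(\mu^\theta)_{1/\theta^2}$ also has a Lipschitz charge, and $\nu\ge\lambda^+$ on $(1,\infty)$. By mixing, $\theta^2X^\theta+(1-\theta^2)M$ is a superhedge for $\nu$. The Lipschitz case, applied to $\mu^\theta$ and to $\nu$, now gives
$$X\ge X^\theta\ \text{ for superhedges of }\lambda,\qquad X\le X^\theta+(1-\theta^2)M\ \text{ for subhedges of }\lambda .\tag{8}$$
For $\theta'>\theta$, the account $X^{\theta'}$ is a subhedge for $\lambda$ and dominates $X^\theta$. So $X^\theta$ increases to a limit $X^\lambda$ as $\theta\uparrow1$, with $X^\lambda-X^\theta\le(1-\theta^2)M$. By (8), every superhedge dominates $X^\lambda$ and every relaxed hedge equals it.

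*Existence.* The charges satisfy $0\le q^\theta\le\lambda_\infty|L^\theta|$. Itô's formula for $(X^\theta)^2$ therefore bounds $H^\theta$ and $q^\theta$ in $L^2(dt\otimes dP)$. Applied to $(X^\theta-X^{\theta'})^2$, it shows that $H^\theta$ converges in $L^2$ to some $H$. Along a subsequence, $H^\theta\to H$ a.e. and $q^\theta\to q$ weakly. So $X^\lambda$ is an account with holdings $H$ and charge $q$. Since $\lambda_\theta\le\mu^\theta\le\lambda$, along this subsequence
$$Q_\lambda(X^\lambda,L)\le\liminf q^\theta\le\limsup q^\theta\le Q_{\lambda^+}(X^\lambda,L)\quad\text{a.e.}$$
By Mazur's theorem $q$ obeys the same bounds. Hence $X^\lambda$ is a relaxed hedge, and in particular a superhedge.

*Stability.* If $\lambda_\theta\le\mu$, then $X^\mu$ is a superhedge for $\lambda_\theta$. Mixing and minimality give $X^\lambda\le X^\mu+(1-\theta)M$. The reverse bound follows by symmetry. $\square$

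**Example 3.** Let the rate be 5% on savings and 7% on loans, rising to 9% above leverage 1.5 and to 12% above leverage 2. Replace the last two steps by linear ramps on $[1.5,\,1.505]$ and $[2,\,2.01]$. Theorem 4 applies with $\theta=0.99$. For a call we can take $M$ to be the stock itself. Its price therefore changes by at most 1% of the stock price, whatever the strike, maturity and volatility.

**Remark 3.** Some growth restriction is needed in Theorem 4. Hold a constant portfolio whose leverage is a jump point $\alpha>1$ of $\lambda$. Paying $\lambda(\alpha)$ or $\lambda^+(\alpha)$ gives wealth processes whose ratio is deterministic and not constant. After rescaling, they deliver the same claim at different costs, and both satisfy $Q_\lambda\le q\le Q_{\lambda^+}$. The optimal portfolios on the plateaus above leverage one in Krekel's Example 4 are of this kind.

## 5 Conclusions

**Other generators**

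Theorems 1 and 2 concern scalar equations in a Brownian filtration, with bounded solutions and a generator depending only on $z$. Within this class they are complete, and the answer does not depend on the horizon. Several of the earlier uniqueness theorems also allow random coefficients, dependence on $y$ or unbounded data. We claim no necessary and sufficient condition in those settings.

**Closing remarks**

A tiered credit spread takes the market outside the Lipschitz theory, and even an increasing schedule leaves some claims without a replicating portfolio whose wealth is bounded away from zero and infinity. For monotone spreads, every claim dominated by a long-only buy-and-hold portfolio nevertheless has a unique relaxed hedge. Its price is stable under small shifts or smoothings of the thresholds. Once a step schedule goes both up and down above leverage one, uniqueness and this stability are both lost.
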